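# Empirical Value at Risk under a Moment Inequality: A Short Proof of the Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Kabui and Ben Hariz (2013) on the empirical Value at Risk (VaR). The observations are stationary, their distribution function has a positive derivative at the VaR, and their empirical process satisfies a Rosenthal-type moment inequality on intervals. The estimation error is then of order $n^{-1/2}$ in probability. It is asymptotically normal whenever the empirical distribution function at the VaR is. Both conclusions follow from one equality of events, using only Markov's inequality and Slutsky's lemma. An example shows that the central limit theorem can fail if the moment inequality is assumed for half-lines alone.

**Keywords:** Value at Risk, sample quantile, empirical process, moment inequality, dependent random variables

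## 1. Introduction

The Value at Risk of a portfolio is a quantile of its loss over one period. It is often estimated from past losses $X_1,\dots,X_n$, which are seldom independent. Let $F$ be their common distribution function and let $F_n(x)=\frac1n\sum_{i=1}^n\mathbb I_{(X_i\le x)}$.

**Definition 1** (*VaR and empirical VaR*) At a level $q\in(0,1)$, the VaR and its empirical estimator are
$$\xi=\inf\{x:F(x)\ge q\},\qquad \xi_n=\inf\{x:F_n(x)\ge q\}.$$

Since $F_n$ is nondecreasing and right-continuous,
$$\xi_n\le x\iff F_n(x)\ge q.\tag{1.1}$$
For a bounded measurable function $g$, put $\|g\|_v=\|g(X_1)\|_{L^v}$ and
$$Z_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\big[g(X_i)-\mathbb Eg(X_i)\big].$$
With $g_x=\mathbb I_{(-\infty,x]}$, we write $Z_n(x)=Z_n(g_x)=\sqrt n\,(F_n(x)-F(x))$.

Kabui and Ben Hariz (2013, Theorem 2) assume a moment inequality for $Z_n$ and a continuous density that is positive at $\xi$. They prove that $\xi_n$ is consistent at every rate slower than $n^{-1/2}$, and that a central limit theorem (CLT) for $Z_n(\xi)$ passes to $\sqrt n(\xi_n-\xi)$. They evaluate $Z_n$ at the random point $\xi_n$, so they need a uniform oscillation bound, which they obtain by chaining.

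The shortest earlier method we know for dependent data is that of Ghosh (1971), as used by Coeurjolly (2008) and by Sharipov and Wendler (2013). It applies (1.1) at the deterministic points $\xi+t/\sqrt n$, derives a Bahadur representation through a comparison lemma, and deduces the CLT from the representation. We borrow its first step. That step already identifies the limiting distribution function, so the comparison lemma and the representation can both be omitted.

Section 2 states the assumptions and the one estimate needed. Section 3 proves the theorem. Section 4 gives two applications and compares the argument with earlier ones. Section 5, which the proof does not use, shows why the moment inequality has to cover more than half-lines.

## 2. Increments of the Empirical Process

We work under three assumptions.

$H(X)$: The sequence $(X_i)$ is stationary, with marginal distribution function $F$.

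$H(p,X)$: There are $2\le v<p\le r\le\infty$ with $p<\infty$, and constants $\varepsilon\ge0$ and $D<\infty$, such that
$$\mathbb E|Z_n(g)|^p\le D\Big(\|g\|_v^p+n^{1+\varepsilon-\frac p2}\|g\|_r^p\Big)\tag{2.1}$$
for all $n\ge1$ and all $g$ of the form $g_x$ or $g_x-g_y$.

$H(F)$: The function $F$ has a derivative $f(\xi)\in(0,\infty)$ at $\xi$.

**Remark 1** These assumptions relate to those of Kabui and Ben Hariz as follows.

- Inequality (2.1) is the hypothesis they use in their proofs and verify in their applications. Their first display of it has $p/r$ in the exponent of $n$, which we read as a misprint for the $p/2$ used afterwards. That display also mentions only the functions $g_x$, whereas the proof of their Theorem 1 applies it to differences. Without the differences, their Theorem 2 would be false (Section 5).
- Their assumption of a continuous density, positive at $\xi$, implies $H(F)$.
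- They require $\varepsilon<\frac p2\big(1-\frac1p+\frac1r\big)-1$. As $r\ge p$, this implies the condition $\varepsilon<\frac p2-1$ used below.

**Lemma 1** *Assume $H(X)$, $H(F)$ and $H(p,X)$ with $\varepsilon<\frac p2-1$. Then*

(a) *$Z_n(\xi)$ is bounded in probability;*

(b) *$Z_n(x_n)-Z_n(\xi)\to0$ in probability for every deterministic sequence $x_n\to\xi$.*

*Proof of Lemma 1.* The functions in (2.1) are bounded by $1$, the exponent of $n$ is negative, and $F$ is continuous at $\xi$. Hence $\mathbb E|Z_n(\xi)|^p\le2D$ and
$$\mathbb E|Z_n(x_n)-Z_n(\xi)|^p\le D\Big(|F(x_n)-F(\xi)|^{p/v}+n^{1+\varepsilon-\frac p2}\Big)\longrightarrow0.$$
Markov's inequality gives both claims. ∎

## 3. Limit Theorems for the Empirical VaR

**Theorem 1** *Assume $H(X)$, $H(F)$ and $H(p,X)$ with $\varepsilon<\frac p2-1$. Then $\sqrt n(\xi_n-\xi)$ is bounded in probability. In particular, whenever $\sqrt n\,a_n\to\infty$,*
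$$|\xi_n-\xi|=o_p(a_n).$$
*If moreover $\sqrt n\,(F_n(\xi)-F(\xi))\to^d\mathcal N(0,\sigma_\infty^2(\xi))$, then*
$$\sqrt n\,(\xi_n-\xi)\to^d\mathcal N\Big(0,\frac{\sigma_\infty^2(\xi)}{f^2(\xi)}\Big).\tag{3.1}$$

*Proof of Theorem 1.* Put $T_n=\sqrt n(\xi_n-\xi)$ and $W_n=-Z_n(\xi)/f(\xi)$. Continuity of $F$ at $\xi$ gives $F(\xi)=q$. Fix $t\in\mathbb R$ and let $x_n=\xi+t/\sqrt n$. By (b) and $H(F)$,
$$\sqrt n\,(F_n(x_n)-q)=Z_n(x_n)+\sqrt n\,(F(x_n)-F(\xi))=f(\xi)\big(t-W_n-R_n(t)\big),$$
where $R_n(t)\to0$ in probability. By (1.1), the left side is nonnegative exactly when $T_n\le t$. Thus
$$\{T_n\le t\}=\{W_n+R_n(t)\le t\}.\tag{3.2}$$

For $t>0$, the event $\{|R_n(t)|\le t/2,\ |R_n(-t)|\le t/2\}$ has probability tending to $1$. So (3.2), at $t$ and at $-t$, gives
$$\mathbb P(|T_n|>t)\le\mathbb P(|W_n|\ge t/2)+o(1).$$
By (a), $T_n$ is therefore bounded in probability.

If $W_n\to^dW$, then (3.2) and Slutsky's lemma give $\mathbb P(T_n\le t)\to\mathbb P(W\le t)$ whenever $\mathbb P(W=t)=0$. That is, $T_n\to^dW$. Under the additional hypothesis, $W$ has the normal law in (3.1). ∎

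**Remark 2**

- The proof uses only $H(F)$, (a) and (b). The limit $W$ may have any law, including a degenerate one.
- Kabui and Ben Hariz also write the estimator as the order statistic of rank $s=[nq]+1$. For that version, $s/n$ replaces $q$ in (1.1). This changes $R_n(t)$ by $O(n^{-1/2})$, so the proof still applies.
- When $W_n\to^dW$, the Bahadur representation follows as a by-product. By (3.2) and Slutsky's lemma, $\mathbb P(T_n\le t,\,W_n\le u)\to\mathbb P(W\le t,\,W\le u)$ if neither $t$ nor $u$ is an atom of $W$. Hence $(T_n,W_n)\to^d(W,W)$, and $T_n-W_n\to0$ in probability.

## 4. Applications

By Remark 1, Theorem 1 can replace the theorem of Kabui and Ben Hariz in each of their applications. Since only (a) and (b) matter, covariance bounds can also replace (2.1), as in the two cases below. In this section
$$\sigma_\infty^2(\xi)=\operatorname{Var}g_\xi(X_1)+2\sum_{k\ge1}\operatorname{Cov}\big(g_\xi(X_1),g_\xi(X_{1+k})\big)$$
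is assumed positive, $J$ is an interval, and $m=\mathbb P(X_1\in J)$.

### 4.1 $\alpha$-mixing Process

Let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_i,\,i\le0)$ and $B\in\sigma(X_i,\,i\ge k)$.

**Corollary 1** *If $H(X)$ and $H(F)$ hold and $\sum_{k\ge1}\alpha(k)<\infty$, then (3.1) holds.*

*Proof of Corollary 1.* Expanding the variance gives
$$\mathbb EZ_n(\mathbb I_J)^2\le m+2\sum_{k\ge1}\min(m,\alpha(k)).$$
The right side tends to $0$ with $m$ by dominated convergence, which proves (b).

A bounded stationary sequence with summable $\alpha$-mixing coefficients satisfies the CLT, with variance equal to the sum of its covariances (Ibragimov, 1962, Theorem 1.6). So $Z_n(\xi)\to^d\mathcal N(0,\sigma_\infty^2(\xi))$. This implies (a), and Remark 2 applies. ∎

### 4.2 Functionals of Gaussian Sequences

**Corollary 2** *Let $X_i=G(Y_i)$, where $G$ is measurable and $(Y_i)$ is a stationary standard Gaussian sequence whose correlations satisfy $\sum_k|\varrho(k)|<\infty$. If $H(F)$ holds, then (3.1) holds.*

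*Proof of Corollary 2.* For square-integrable $h(Y_0)$, the inequality of Gebelein (1941) gives $|\operatorname{Cov}(h(Y_0),h(Y_k))|\le|\varrho(k)|\operatorname{Var}h(Y_0)$. Hence $\mathbb EZ_n(\mathbb I_J)^2\le m\sum_{k\in\mathbb Z}|\varrho(k)|$, which proves (b).

When $\sum_k|\varrho(k)|<\infty$, every such sequence $h(Y_i)$ satisfies the CLT, with variance equal to the sum of its covariances (Breuer & Major, 1983). Take $h=g_\xi\circ G$ and conclude as in Corollary 1. ∎

### 4.3 Comparison with the Existing Proofs

- Kabui and Ben Hariz (2013) bound the oscillation of $Z_n$ using brackets, chaining and Pisier's inequality. They then localize $\xi_n$, compare $Z_n(\xi_n)$ with $Z_n(\xi)$, and apply the mean value theorem. They also use $F_n(\xi_n)=q+O(1/n)$, which requires control of ties. None of these steps occurs above. Their oscillation bound and their rate for $Z_n(\xi_n)-Z_n(\xi)$ are separate results, which we neither use nor reprove.

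- The proofs of Ghosh (1971), Coeurjolly (2008) and Sharipov and Wendler (2013) are the closest to ours. The idea of combining (1.1) with an estimate of type (b) is Ghosh's, and an equivalent of (3.2) appears in these proofs. They go on to check that
$$\mathbb P(T_n\le t,\ W_n\ge t+\eta)+\mathbb P(T_n\ge t+\eta,\ W_n\le t)\to0$$
for all $t$ and all $\eta>0$. They then invoke Ghosh's lemma, by which this property and tightness of $W_n$ imply $T_n-W_n\to0$ in probability, and finally transfer the limit law. Our simplification of their method consists in replacing these steps by Slutsky's lemma, applied directly in (3.2).

- Reading the law of $\xi_n$ from (1.1) is classical for independent data (Smirnov, 1949; Serfling, 1980, Section 2.3.3). Lahiri and Sun (2009) do the same under mixing, to obtain a Berry–Esseen bound. These arguments establish a normal approximation for the triangular array $Z_n(x_n)$. Here (b) reduces everything to the fixed point $\xi$, so no limit theorem for arrays is needed.

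- The corollaries are illustrations and are not new. Corollary 1 weakens the condition $\alpha(k)=O(k^{-\theta})$, $\theta>1+\sqrt2$, of Kabui and Ben Hariz, but it is contained in Sharipov and Wendler (2013, Theorem 2), who attribute this case to Sun and Lahiri (2006). For Corollary 2, see Coeurjolly (2008) and Corollary 4 of Kabui and Ben Hariz.

## 5. A Counterexample for Half-Lines

**Proposition 1** *Let $q=\frac12$. There is a stationary sequence with uniform marginal law on $(-\frac12,\frac12]$, so that $\xi=0$ and $f(\xi)=1$, with the following properties:*

(i) *for all parameters $v,p,r,\varepsilon$ allowed in $H(p,X)$, there is a constant $D$ such that (2.1) holds for every $n$ and every $g=g_x$;*

(ii) *$Z_n(0)\to^d\mathcal N(0,\frac14)$;*

(iii) *$\sqrt n\,\xi_n$ does not converge in distribution to $\mathcal N(0,\frac14)$.*

*Proof of Proposition 1.* The intervals $I_k=(2^{-k},2^{1-k}]$, $k\ge2$, partition $(0,\frac12]$. For $i,j\in\mathbb Z$ and $k\ge2$, take mutually independent variables $U_i$, $V_{k,j}$ and $\theta_k$, uniform on $(-\frac12,\frac12]$, on $I_k$ and on $\{0,\dots,4^k-1\}$ respectively. Set
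$$Y_{k,i}=V_{k,\lfloor(i+\theta_k)/4^k\rfloor},\qquad X_i=\begin{cases}U_i&\text{if }U_i\le0,\\ Y_{k,i}&\text{if }U_i\in I_k.\end{cases}$$
Each sequence $(Y_{k,i})_i$ is constant on blocks of length $4^k$, and the uniform offset makes it stationary. These sequences and $(U_i)$ are mutually independent, so $(X_i)$ is stationary. Its marginal law is uniform.

For $x\le0$, the variables $g_x(X_i)=g_x(U_i)$ are i.i.d., which gives (ii).

*Proof of (i).* We use the inequality of Rosenthal (1970): for independent centered variables $\zeta_j$ and $p\ge2$,
$$\mathbb E\Big|\sum_j\zeta_j\Big|^p\le C_p\Big[\Big(\sum_j\mathbb E\zeta_j^2\Big)^{p/2}+\sum_j\mathbb E|\zeta_j|^p\Big].\tag{5.1}$$
The right side is at most $2C_p$ if $|\zeta_j|\le c_j$ for constants with $\sum_jc_j^2\le1$.

For $x\le0$, (5.1) gives
$$\mathbb E|Z_n(x)|^p\le C_p\big(F(x)^{p/2}+n^{1-p/2}F(x)\big).$$
This implies (2.1), because $v\ge2$ and $r\ge p$. For $x>\frac12$ we have $Z_n(x)=0$.

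Now let $x\in I_k$ and $B_i=g_x(Y_{k,i})$. Given the sequence $(B_i)$, the variables $g_x(X_i)$ are independent, with means $\mu_i=\frac12+2^{-k}(1+B_i)$. Write
$$Z_n(x)=A_n+\frac{2^{-k}}{\sqrt n}\sum_{i=1}^n(B_i-\mathbb EB_i),\qquad A_n=\frac1{\sqrt n}\sum_{i=1}^n\big(g_x(X_i)-\mu_i\big).\tag{5.2}$$
Conditioning on $(B_i)$ and taking $c_i=n^{-1/2}$ gives $\mathbb E|A_n|^p\le2C_p$.

Given $\theta_k$, the second term of $Z_n(x)$ is a sum of independent centered contributions, one from each block. If block $j$ contains $n_j\le4^k$ of the indices $1,\dots,n$, its contribution is bounded by $c_j=2^{-k}n_j/\sqrt n$. Since $\sum_jc_j^2\le\sum_jn_j/n=1$, this term also has $p$-th absolute moment at most $2C_p$. Thus $\mathbb E|Z_n(x)|^p\le2^{p+1}C_p$, which implies (2.1) because $F(x)\ge\frac12$.

*Proof of (iii).* Let $k\to\infty$ with $n=4^k$ and $x=3/(2\sqrt n)$, the midpoint of $I_k$. Then $\mathbb EB_i=\frac12$, and (5.2) gives
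$$\sqrt n\,\big(F_n(x)-\tfrac12\big)=A_n+1+\bar B_n,\qquad \bar B_n=\frac1n\sum_{i=1}^nB_i.$$
Conditioning on $(B_i)$ shows that $\mathbb E(A_n-Z_n(0))^2\le\mathbb P(0<X_1\le x)\to0$. Moreover $Z_n(0)$ depends only on $(U_i)$, so it is independent of $\bar B_n$.

The indices $1,\dots,n$ meet at most two blocks, and the number of them in the first block is uniform on $\{1,\dots,n\}$. Hence
$$\bar B_n\to^d\bar B=\lambda\beta+(1-\lambda)\beta',$$
where $\lambda$ is uniform on $(0,1)$, $\beta$ and $\beta'$ are Bernoulli$(\frac12)$, and the three are independent. Let $\Phi$ be the standard normal distribution function. By (1.1) and (ii),
$$\mathbb P\big(\sqrt n\,\xi_n\le\tfrac32\big)=\mathbb P(A_n+1+\bar B_n\ge0)\longrightarrow\mathbb E\,\Phi(2+2\bar B)<\Phi(3).$$
The last step is Jensen's inequality: $\Phi$ is strictly concave on $[2,4]$, and $\bar B$ is nonconstant with mean $\frac12$. Convergence to $\mathcal N(0,\frac14)$ would force the limit to be $\Phi(3)$. ∎

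## 6. Conclusion

When $F$ has a positive derivative at the VaR, the error $\sqrt n(\xi_n-\xi)$ inherits tightness and any limit law from $-Z_n(\xi)/f(\xi)$, provided the increments of $Z_n$ between $\xi$ and deterministic points tending to $\xi$ vanish in probability. The moment inequality (2.1), with $\varepsilon<\frac p2-1$, gives this property in one line. The theorem of Kabui and Ben Hariz therefore needs neither an oscillation bound nor a Bahadur representation.
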